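# UNIFORM BOUNDS AND FEASIBILITY THEOREMS FOR NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

We ask which theorems of the form "feasibility implies solvability" pass from a class of matrices to nonlinear complementarity problems. To each matrix $A$ we attach an explicit number $\gamma(A)\in[0,\infty]$, which measures how far above a feasible point one may have to go to solve the linear problem. If $\gamma$ is bounded on the Jacobians of a continuously differentiable mapping, then feasibility implies solvability, and one solution obeys the linear bound relative to all feasible points at once. For solvability, boundedness can be relaxed to a sharp integral condition. A version for continuous mappings contains the theorems of Moré and Tamir on off-diagonally antitone and diagonally dominant functions. Boundedness of $\gamma$ is also necessary in two settings: semialgebraic cones of continuously varying secant matrices at a feasible point, and closed convex classes of Jacobians invariant under row scaling. For classes of the second kind, the linear theorem always carries over under strict feasibility, and it carries over unchanged if the class is polyhedral.

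## 1. Introduction

We order $\mathbf R^n$ componentwise and write $\mathbf R^n_+$ for the nonnegative orthant, $(\cdot,\cdot)$ for the inner product, $\|\cdot\|$ for the maximum norm, and $e$ for the vector of ones. For a continuous $F:\mathbf R^n_+\to\mathbf R^n$ with components $f_i$, the complementarity problem asks for an $x$ with

$$x\ge0,\qquad Fx\ge0,\qquad (x,Fx)=0. \tag{1}$$

A point $u\ge0$ is *feasible* if $Fu\ge0$, and *strictly feasible* if $Fu>0$. A matrix $A$ is a *$Q_0$-matrix* if (1) is solvable for every $Fx=Ax-z$ that has a feasible point.

Moré [14] examined the nonlinear counterparts of four classes of $Q_0$-matrices, with mixed results. Feasibility still suffices for diagonally dominant functions and for off-diagonally antitone functions; for the latter, Tamir [16] found a least solution. It does not suffice for P-functions. For monotone mappings Moré needed strict feasibility, and Megiddo [11] later showed that feasibility alone is not enough.

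The strict feasibility theorem has since been extended to pseudomonotone mappings [10] and quasi-$P_*$-mappings [17], among others; see [7] for a general account. There are also existence theorems with pointwise hypotheses on the Jacobian, such as those of Cottle [1] and of Megiddo and Kojima [12], which keep its principal minors away from zero. These results treat one class at a time. We know of no earlier attempt to say which property of a linear feasibility theorem allows it to survive in the nonlinear setting, and that is our subject.

The clue is that in Moré's two successful cases the solution is bounded in terms of $u$ alone. We therefore study the estimate

$$x\le u+c\|u\|e. \tag{2}$$

In Section 2 we compute the best constant $c=\gamma(A)$ for the linear problem.

In Section 3 we prove that (2) passes to nonlinear mappings with the same constant. For continuously differentiable $F$ it is enough that $\gamma(F'(x))\le c$ at each point, although the matrices with this property need not form a convex set and may have zero or negative principal minors. We also find the exact growth of $\gamma(F'(x))$ that still guarantees a solution, and we give a version without derivatives.

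In Section 4 we prove two converses. The second concerns closed convex classes invariant under row scaling, and it determines for every such class whether feasibility, or strict feasibility, implies solvability. As an application we find the exact thresholds for diagonal dominance in the $\ell_p$ norm, $1<p<\infty$.

Our results do not contain the theorem of [1] or the strict feasibility theorem for monotone mappings. In both, $\gamma$ may be unbounded.

## 2. The linear problem

Index sets $S$ are subsets of $\{1,\dots,n\}$. We write $S'$ for the complement of $S$, $e_S$ for its indicator vector, $e^k$ for the $k$th unit vector, and $t^+=\max(t,0)$.

**Definition 2.1.** The *overshoot* $\gamma(A)$ of an $n$ by $n$ matrix $A$ is the least $c\ge0$ such that

$$\sum_{j:\,\lambda_j=0}(A^T\lambda)_j^+\ \le\ c\sum_{j:\,\lambda_j>0}(A^T\lambda)_j^+\qquad\text{for all }\lambda\ge0. \tag{3}$$

If there is no such $c$, then $\gamma(A)=\infty$. For a class $\mathcal A$ of matrices, $\gamma(\mathcal A)=\sup_{A\in\mathcal A}\gamma(A)$.

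Condition (3) is dual to a statement about directions which send some variables to zero without decreasing the other variables or the corresponding components of $F$. For $u\ge0$ let

$$D(S,u)=\{d:\ d_i\ge0\text{ for }i\in S,\ \ d_j=-u_j\text{ for }j\notin S\}.$$

For $k\notin S$, let $\delta_{S,k}(A)$ be the least norm of a $d\in D(S,e^k)$ with $(Ad)_i\ge0$ for all $i\in S$. It is $\infty$ if there is no such $d$.

**Lemma 2.2.** (a) *For $0\le c<\infty$, we have $\gamma(A)\le c$ if and only if, for every $S$ and $u\ge0$, there is a $d$ with*

$$d\in D(S,u),\qquad d_i\le c\|u\|\ \text{ and }\ (Ad)_i\ge0\quad\text{for }i\in S. \tag{4}$$

(b) *For every $A$,*

$$\gamma(A)\le n\max_{S,\ k\notin S}\delta_{S,k}(A). \tag{5}$$

(c) *The overshoot is finite if and only if*

$$\lambda\ge0,\quad \lambda_i(A^T\lambda)_i\le0\ \text{ for all }i\qquad\Longrightarrow\qquad A^T\lambda\le0. \tag{6}$$

**Proof.** The vectors $((Ad)_i)_{i\in S}$, with $d\in D(S,u)$ and $d\le c\|u\|e$, form a compact convex set. By separation, this set meets the nonnegative orthant if and only if

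$$\sum_{j\notin S}u_j(A^T\lambda)_j\le c\|u\|\sum_{i\in S}(A^T\lambda)_i^+$$

for every $\lambda\ge0$ vanishing outside $S$. This inequality follows from (3). Conversely, it gives (3) when $S$ is the support of $\lambda$ and $u$ is the indicator of $\{j:(A^T\lambda)_j>0\}$. This proves (a).

If the right side of (5) is finite, call it $c$, and let $d^{S,k}$ attain $\delta_{S,k}(A)$. Then $\sum_{k\notin S}u_kd^{S,k}$ satisfies (4), which proves (b).

Clearly (3) implies (6). If $\gamma(A)=\infty$, then some $\delta_{S,k}(A)$ is infinite by (5). Farkas' lemma gives a $\lambda\ge0$ vanishing outside $S$, with $(A^T\lambda)_i\le0$ for $i\in S$ and $(A^T\lambda)_k>0$. Thus (6) fails. ∎

The overshoot separates the four classes of [14].

* We have $\gamma(A)=0$ exactly when the off-diagonal entries of $A$ are nonpositive. This is immediate from (3).
* If $A$ is diagonally dominant, by which we mean $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$, then $\gamma(A)\le1$. Take $d_i=\|u\|$ for $i\in S$ in (4).
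* Each P-matrix has finite overshoot, because the hypothesis of (6) forces $\lambda=0$. There is no uniform bound for $n\ge 2$; for example, $\gamma\begin{pmatrix}t&1\\0&1\end{pmatrix}=1/t$ for $t>0$.
* The positive semidefinite matrix $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ has infinite overshoot.

Row adequate and strictly semimonotone matrices also satisfy (6); see [2, Sections 3.4 and 3.9]. Condition (6) resembles the dual conditions of Eaves [5] and Garcia [8], and we claim no priority for the bare fact that it implies the $Q_0$ property. What we need is its quantitative meaning.

**Theorem 2.3.** (a) *For $0\le c<\infty$, we have $\gamma(A)\le c$ if and only if, for every $z$ and every feasible point $u$ of $Fx=Ax-z$, problem (1) has a solution satisfying (2).*

(b) *The overshoot of $A$ is finite if and only if $\Lambda A$ is a $Q_0$-matrix for every nonnegative diagonal matrix $\Lambda$.*

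**Proof.** The "only if" part of (a) is the affine case of Corollary 3.6, whose proof uses nothing from this section beyond Lemma 2.2. The "only if" part of (b) follows, since (4) shows that $\gamma(\Lambda A)\le\gamma(A)$.

For the converse in (a), fix $S$ and $u\ge0$. In proving (4) we may assume that $u$ vanishes on $S$. Let $Fx=A(x-u)+te_{S'}$, with $t>0$ so large that $f_j(x)>0$ for all $j\notin S$ and all $x\ge0$ satisfying (2). The point $u$ is feasible. A solution $x$ satisfying (2) vanishes outside $S$, so $d=x-u$ satisfies (4).

For the converse in (b), let $k\notin S$, let $\Lambda$ have diagonal $e_S$, and put $Fx=\Lambda A(x-e^k)+e_{S'}$. Then $e^k$ is feasible. A solution $x$ vanishes outside $S$, so $\delta_{S,k}(A)\le\|x-e^k\|$. Now use (5). ∎

For $c=0$, part (a) is essentially the characterization by least elements due to Cottle and Veinott [3].

## 3. Existence

To obtain one solution that serves for all feasible points, we select it without reference to any of them. Throughout this section $F$ is continuous on $\mathbf R^n_+$.

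**Definition 3.1.** For $\varepsilon>0$, let $\Gamma_\varepsilon$ be the connected component of the origin in

$$W_\varepsilon=\{x\ge0:\ x_i\,(f_i(x)+\varepsilon)\le0\text{ for all }i\}.$$

A point is *accessible* if it lies in the closure of $\bigcup_{\varepsilon>0}\Gamma_\varepsilon$.

The first lemma is a variant of Eaves' basic theorem of complementarity [6]. We use the standard properties of the Brouwer degree [7, Section 2.1].

**Lemma 3.2.** *If the set of accessible points is bounded, it contains a solution of (1).*

**Proof.** A compact component of a locally compact Hausdorff space has a base of compact open neighborhoods. Hence $\Gamma_\varepsilon$ lies in a compact, relatively open subset $V$ of $W_\varepsilon$ whose points are within distance $\varepsilon$ of $\Gamma_\varepsilon$. Since $W_\varepsilon\setminus V$ is closed, there is a bounded open $O\supset V$ with $\overline O\cap W_\varepsilon=V$.

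For $t\ge\varepsilon$, put $h_t(x)=\min(x,F(x^+)+te)$, with the operations taken componentwise. Every zero of $h_t$ lies in $W_\varepsilon$, so none lies on $\partial O$. For large $t$, the mapping $h_t$ is the identity on $\overline O$, and $0\in O$. Thus $\deg(h_\varepsilon,O,0)=1$, and $h_\varepsilon$ has a zero in $V$. These zeros remain bounded as $\varepsilon\to0$. Any limit point is accessible and solves (1). ∎

The second lemma confines $\Gamma_\varepsilon$ by means of a curved cube, in the manner of the Poincaré–Miranda theorem [13].

**Lemma 3.3.** *Let $X=\{x:0\le x\le b\}$ with $b\ge0$, and let $\varepsilon>0$. Suppose that $\Phi:X\times[0,1]^n\to X$ is continuous and that, for each $i$, its component $\varphi_i$ satisfies the following.*

(a) *$\varphi_i(x,s)=0$ if $s_i=0$, and $\varphi_i(x,s)>0$ if $s_i=1$.*

(b) *If $s_i=1$ and $x=\Phi(x,s)$, then $f_i(x)>-\varepsilon$.*

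*Then $\Gamma_\varepsilon\subset X$.*

**Proof.** Extend $\Phi$ to all $x\in\mathbf R^n$ by first projecting $x$ onto $X$. For $s\in[-1,1]^n$, let $|s|$ be the vector of absolute values, and let $\Psi$ have components

$$\psi_i(x,s)=\operatorname{sgn}(s_i)\,\varphi_i(x,|s|).$$

By (a), $\Psi$ is continuous and $|\Psi(x,s)|=\Phi(x,|s|)$. Choose an open ball $B\supset X$ centered at the origin. On the closure of $U=B\times(-1,1)^n$ define

$$H(x,s)=\bigl(x-\Phi(x,|s|),\ \Psi(x,s)\bigr).$$

For $0\le\tau\le1$, the mapping $(x-\tau\Phi,\ \tau\Psi+(1-\tau)s)$ has no zero on $\partial U$. Indeed, its first part is nonzero if $x\in\partial B$, and the $i$th component of its second part has the sign of $s_i$ if $|s_i|=1$. Therefore $\deg(H,U,0)=1$.

Suppose that $H(x,s)=(0,p)$, where $p\in W_\varepsilon$. Then

$$x=\Phi(x,|s|)=|p|=p,$$

so $p\in X$ and $x\in B$. If $|s_i|=1$, then (a) and (b) give $p_i>0$ and $f_i(p)>-\varepsilon$, contrary to $p\in W_\varepsilon$. Hence $(x,s)\notin\partial U$.

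The connected set $\{0\}\times\Gamma_\varepsilon$ thus contains the origin and misses $H(\partial U)$. It follows that $\deg(H,U,(0,p))=1$ for every $p\in\Gamma_\varepsilon$. So $(0,p)$ is a value of $H$, and $p\in X$. ∎

We shall build $\Phi$ by interpolating the directions (4) with the weights

$$m_S(s)=\prod_{i\in S}s_i\prod_{j\notin S}(1-s_j),\qquad s\in[0,1]^n.$$

These are nonnegative and sum to one. If $s_i=1$, only sets containing $i$ have positive weight. If $s_i=0$, only sets omitting $i$ do. The next lemma lets us choose the directions continuously, at the price of a small error.

**Lemma 3.4.** *Let $\Omega\subset\mathbf R^m$ be compact, and let $g:\Omega\times[0,1]^l\to\mathbf R^l$ be continuous and affine in its second argument. Suppose that for each $y\in\Omega$ some $\theta$ satisfies $g(y,\theta)\ge0$. Then for every $\varepsilon>0$ there is a Lipschitz mapping $\theta:\mathbf R^m\to(0,1]^l$ with $g(y,\theta(y))>-\varepsilon e$ on $\Omega$.*

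**Proof.** Cover $\Omega$ by finitely many open balls, with centers $y^\alpha$ and radii $r_\alpha$, such that a constant $\theta^\alpha$ gives $g>-\tfrac12\varepsilon e$ on the part of $\Omega$ in ball $\alpha$. Let $w_\alpha(y)=(r_\alpha-\|y-y^\alpha\|)^+$. The sum $w=\sum w_\alpha$ has a positive lower bound $\eta$ on $\Omega$. The mapping

$$\theta^0=\frac{\sum_\alpha w_\alpha\theta^\alpha}{\max(w,\eta)}$$

is Lipschitz, takes values in $[0,1]^l$, and gives $g>-\tfrac12\varepsilon e$ on $\Omega$. Take $\theta=(1-\tau)\theta^0+\tau e$ with $\tau>0$ small. ∎

We can now prove the main existence theorem. Its integral condition, and the use of a differential equation, are borrowed from the theory of global inverses that began with Hadamard [9]. Here, however, the Jacobian may be singular everywhere.

**Theorem 3.5.** *Let $F$ be continuously differentiable on $\mathbf R^n_+$, and suppose that*

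$$\gamma(F'(x))\le\omega(\|x\|)\qquad\text{for all }x\ge0, \tag{7}$$

*where $\omega:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. If $u$ is feasible and $r\ge0$ satisfies*

$$\int_{\|u\|}^{\|u\|+r}\frac{dt}{\omega(t)}\ \ge\ \|u\|, \tag{8}$$

*then every accessible point satisfies $x\le u+re$, and (1) has an accessible solution. In particular, feasibility implies solvability if $\int_0^\infty dt/\omega(t)=\infty$.*

**Proof.** By Lemma 3.2, it suffices to show that each $\Gamma_\varepsilon$ lies in $X=\{x:0\le x\le u+re\}$. If $u=0$, then $Fx>-\varepsilon e$ near the origin, so $\Gamma_\varepsilon=\{0\}$. Assume that $u\ne0$, and define $\rho$ on $[0,1]$ by

$$\int_{\|u\|}^{\rho(t)}\frac{d\tau}{\omega(\tau)}=t\|u\|.$$

By (8), $\rho$ is well defined and $\rho(1)\le\|u\|+r$. Also $\rho'=\|u\|\,\omega(\rho)>0$. On the compact set

$$\Omega=\{(t,x):\ 0\le t\le1,\ x\ge0,\ \|x\|\le\rho(t)\}$$

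we have $\gamma(F'(x))\|u\|\le\rho'(t)$.

For each $S$, consider the vectors $d\in D(S,u)$ with $d_i=\rho'(t)\theta_i$ for $i\in S$. By Lemma 2.2(a), Lemma 3.4 applies to $g=((F'(x)d)_i)_{i\in S}$. We obtain a continuous field $d^S(t,x)\in D(S,u)$ on $[0,1]\times\mathbf R^n$, Lipschitz in $x$ uniformly in $t$, such that for $i\in S$

$$0<d_i^S(t,x)\le\rho'(t)\ \text{ everywhere},\qquad \bigl(F'(x)\,d^S(t,x)\bigr)_i>-\varepsilon\ \text{ on }\Omega. \tag{9}$$

For the empty set, $d^\emptyset=-u$.

Given $s\in[0,1]^n$, the initial value problem

$$\xi'(t)=\sum_S m_S(s)\,d^S(t,\xi(t)),\qquad \xi(0)=u,$$

has a unique solution on $[0,1]$, which depends continuously on $s$. Since $-u\le\xi'\le\rho'e$,

$$(1-t)u\le\xi(t)\le u+(\rho(t)-\|u\|)e.$$

Hence $(t,\xi(t))\in\Omega$ for all $t$, and $\Phi(s)=\xi(1)$ lies in $X$.

If $s_i=0$, then $\xi_i'=-u_i$, so $\xi_i(1)=0$. If $s_i=1$, then (9) gives $\xi_i'>0$ and $\frac{d}{dt}f_i(\xi(t))>-\varepsilon$. In that case $\xi_i(1)>0$ and

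$$f_i(\xi(1))>f_i(u)-\varepsilon\ge-\varepsilon.$$

Lemma 3.3, with $\Phi$ independent of $x$, now gives $\Gamma_\varepsilon\subset X$. ∎

**Corollary 3.6.** *Let $F$ be continuously differentiable on $\mathbf R^n_+$, with $\gamma(F'(x))\le c<\infty$ for all $x\ge0$. If there is a feasible point, then (1) has an accessible solution. Every accessible point satisfies (2) for every feasible $u$.*

**Proof.** Apply Theorem 3.5 with $\omega\equiv c'>c$ and $r=c'\|u\|$, and let $c'$ decrease to $c$. ∎

For example, the corollary holds with $c=1$ if $F'(x)$ is diagonally dominant at some points and has nonpositive off-diagonal entries at all the others. Averaging the Jacobian along segments would not prove this. The matrices $\begin{pmatrix}1&1\\0&0\end{pmatrix}$ and $\begin{pmatrix}-1&0\\0&0\end{pmatrix}$ have overshoots $1$ and $0$, while their average has infinite overshoot.

A suitable choice of the function in Moré's counterexample [14, Example 2.4] shows that the divergence condition in Theorem 3.5 is sharp for every $\omega$.

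**Example 3.7.** Let $\omega$ be positive, continuous and nondecreasing, with $\int_0^\infty dt/\omega(t)<\infty$. On $\mathbf R^2_+$ put

$$f_1(x)=x_2-\int_{x_1}^\infty\frac{dt}{\omega(t)},\qquad f_2(x)=x_2.$$

Then $\gamma(F'(x))=\omega(x_1)$, so (7) holds. Points with large $x_2$ are feasible. A solution would have $x_2=0$, and then $f_1(x)<0$.

We next replace derivatives by secants issuing from one feasible point.

**Theorem 3.8.** *Let $\gamma(\mathcal A)\le c<\infty$ and $u\ge0$. Suppose that $F$ is continuous and that for each $x\ge0$ there is an $A(x)\in\mathcal A$ with*

$$Fx\ge A(x)(x-u). \tag{10}$$

*Assume either that $A(x)$ depends continuously on $x$, or that $\mathcal A$ is convex. Then every accessible point satisfies (2), and (1) has an accessible solution.*

**Proof.** By (10), $u$ is feasible. As before, we may assume that $u\ne0$ and $c>0$. Fix $\varepsilon>0$, and let $X=\{x:0\le x\le u+c\|u\|e\}$. There is a continuous $B:X\to\mathcal A$ with

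$$Fx>B(x)(x-u)-\tfrac12\varepsilon e.$$

In the first case, take $B=A$. In the second, the constant matrix $A(y)$ satisfies this inequality for $x$ near $y$, and we combine finitely many such matrices by a partition of unity.

Lemmas 2.2 and 3.4 give continuous fields $d^S(x)\in D(S,u)$ on $X$ with

$$0<d^S_i(x)\le c\|u\|,\qquad (B(x)d^S(x))_i>-\tfrac12\varepsilon\qquad\text{for }i\in S.$$

The mapping $\Phi(x,s)=u+\sum_Sm_S(s)d^S(x)$ takes values in $X$ and satisfies (a) of Lemma 3.3. If $x=\Phi(x,s)$ and $s_i=1$, then $(B(x)(x-u))_i>-\tfrac12\varepsilon$, which gives (b). Lemmas 3.3 and 3.2 complete the proof. ∎

One of the two alternative assumptions is needed. In Example 3.7, the equation $Fx-Fu=A(x-u)$ holds with a diagonal $A$ if $x_1\ne u_1$, and with $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$ otherwise. All these matrices have overshoot at most one.

Accessibility also has a computational meaning. Let $w>0$, and consider a continuous path of pairs $(x,\tau)$, starting with $x=0$, such that $x$ solves (1) for $F+\tau w$. Until $\tau$ vanishes, each initial segment of the path lies in some $\Gamma_\varepsilon$. Our bounds therefore hold along the path, up to and including the first point with $\tau=0$.

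Lemke's method with lexicographic pivoting follows such a path, and ends either at a solution or on a ray along which $x$ is unbounded [2, Section 4.4]. So if $\gamma(A)<\infty$ and the linear problem is feasible, the method succeeds with every positive covering vector. The first solution it reaches satisfies (2), with $c=\gamma(A)$, for all feasible $u$.

## 4. Classes of functions

We turn to the necessity of a uniform bound. The first result applies to classes defined by polynomial inequalities and quantifiers, which include all four classes of [14].

**Theorem 4.1.** *Let $\mathcal A$ be a nonempty semialgebraic class of $n$ by $n$ matrices, closed under multiplication by positive scalars. The following are equivalent.*

(a) *$\gamma(\mathcal A)<\infty$.*

(b) *Problem (1) is solvable for every mapping $Fx=v+A(x)(x-u)$, where $u,v\ge0$ and $A:\mathbf R^n_+\to\mathcal A$ is continuous.*

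**Proof.** Theorem 3.8 shows that (a) implies (b). Suppose that $\gamma(\mathcal A)=\infty$. By (5), there are $S$ and $k\notin S$ with $\sup_{A\in\mathcal A}\delta_{S,k}(A)=\infty$. The set

$$\{(t,A):\ t\ge0,\ A\in\mathcal A,\ \delta_{S,k}(A)>t\}$$

is semialgebraic by the Tarski–Seidenberg theorem, and its fiber over every $t\ge0$ is nonempty. Such a set has a semialgebraic selection $t\mapsto B(t)$, and a semialgebraic function of one variable has only finitely many discontinuities [4, Chapters 3 and 6]. Choose $t_0\ge1$ so that $B$ is continuous on $[t_0,\infty)$, and put

$$B_x=B(t_0+\|x\|),\qquad Fx=e_{S'}+\frac{B_x(x-e^k)}{1+\|B_x(x-e^k)\|}.$$

This mapping has the form in (b), and $f_j>0$ for $j\notin S$. A solution $x$ would vanish outside $S$. Then $d=x-e^k$ would lie in $D(S,e^k)$ and satisfy $(B_xd)_i\ge0$ for $i\in S$. This gives the contradiction

$$t_0+\|x\|<\delta_{S,k}(B_x)\le\|d\|\le1+\|x\|.\qquad∎$$

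Statement (b) restricts only the secants through $u$. If instead all Jacobians are required to lie in $\mathcal A$, a converse needs a further hypothesis. For instance, $\gamma$ is unbounded on the positive definite matrices when $n\ge2$, yet feasible strictly monotone problems are solvable [14].

There is a natural hypothesis to impose. Problem (1) is unchanged when each $f_i$ is multiplied by a positive constant, so we consider classes with the same symmetry.

**Definition 4.2.** A *row class* is a nonempty closed convex set $\mathcal K$ of $n$ by $n$ matrices such that $\Lambda\mathcal K\subset\mathcal K$ for every positive diagonal matrix $\Lambda$.

By closedness, nonnegative diagonal matrices are allowed too. Since $\mathcal K$ is a convex cone, it follows that its rows vary independently: there are closed convex cones $K_i$ such that $A\in\mathcal K$ exactly when row $i$ lies in $K_i$ for each $i$. Let

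$$C_i=\{h:\ (a,h)\ge0\text{ for all }a\in K_i\}.$$

A continuous $F$ on $\mathbf R^n_+$ is a *$\mathcal K$-function* if, for each $i$,

$$x-y\in C_i\quad\Longrightarrow\quad f_i(x)\ge f_i(y).$$

For continuously differentiable $F$, the bipolar theorem shows that this is equivalent to $F'(x)\in\mathcal K$ for all $x\ge0$.

For the matrices with nonpositive off-diagonal entries, $C_i=\{h\le0:h_i=0\}$, and the $\mathcal K$-functions are the continuous off-diagonally antitone functions. For the diagonally dominant matrices, $C_i=\{h:h_i=\|h\|\}$, and they are the functions of [14, Theorem 3.4]. Part (a) of the next theorem therefore contains Theorems 3.4 and 3.5 of [14], together with Tamir's least solution.

**Theorem 4.3.** *Let $\mathcal K$ be a row class.*

(a) *Problem (1) is solvable for every $\mathcal K$-function with a feasible point if and only if $\gamma(\mathcal K)<\infty$. In that case one solution satisfies (2), with $c=\gamma(\mathcal K)$, for all feasible $u$. If $\gamma(\mathcal K)=\infty$, there is a continuously differentiable counterexample.*

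(b) *Problem (1) is solvable for every $\mathcal K$-function with a strictly feasible point if and only if $\mathcal K$ consists of $Q_0$-matrices.*

(c) *If $\mathcal K$ is polyhedral and consists of $Q_0$-matrices, then $\gamma(\mathcal K)<\infty$. Thus the linear and nonlinear feasibility theorems are equivalent for polyhedral row classes.*

**Proof.** Distances in this proof are Euclidean.

(a) Let $\gamma(\mathcal K)<\infty$, let $F$ be a $\mathcal K$-function, and let $u$ be feasible. Given $x\ge0$, we choose the rows of $A(x)$ as follows. If $x-u\in C_i$, then $f_i(x)\ge0$, and we take row $i$ to be zero. Otherwise some $a\in K_i$ has $(a,x-u)<0$, and we take a sufficiently large multiple of $a$. Then (10) holds, and Theorem 3.8 applies because $\mathcal K$ is convex. The accessible points do not depend on $u$.

Conversely, fix $S$ and $k\notin S$, and define

$$f_i(x)=-\operatorname{dist}(x-e^k,C_i)^2\quad(i\in S),\qquad f_j(x)=1\quad(j\notin S).$$

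The squared distance to a closed convex set is continuously differentiable, and adding an element of $C_i$ does not increase the distance to $C_i$. So $F$ is a continuously differentiable $\mathcal K$-function, and $e^k$ is feasible. If $x$ solves (1), then $d=x-e^k$ lies in $D(S,e^k)$ and in every $C_i$ with $i\in S$. Hence $\delta_{S,k}(A)\le\|d\|$ for all $A\in\mathcal K$. If each of these finitely many problems is solvable, (5) gives $\gamma(\mathcal K)<\infty$.

(b) Suppose that strict feasibility suffices. Let $A\in\mathcal K$, $u\ge0$ and $Au\ge z$. The linear problem with $z-\varepsilon e$ in place of $z$ is strictly feasible, and hence solvable. The vectors $z$ for which the linear problem is solvable form a finite union of finitely generated cones, which is closed. Thus $A$ is a $Q_0$-matrix.

Now suppose that $\mathcal K$ consists of $Q_0$-matrices. By Theorem 2.3(b) and Lemma 2.2(c), each member satisfies (6). Taking $\lambda=e_S$ and using the independence of the rows, we obtain

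$$a\in\sum_{i\in S}K_i,\quad a_j\le0\ \text{ for all }j\in S\qquad\Longrightarrow\qquad a\le0. \tag{11}$$

Let $F$ be a $\mathcal K$-function with a strictly feasible point $u$. By continuity we may assume that $u>0$. Choose $\eta>0$ so that every point within distance $\eta$ of $u$ is feasible.

For nonempty $S$, let $M$ be the convex hull of the sets $\{a\in K_i:\|a\|_2\le1\}$, $i\in S$. It is compact and lies in $\sum_{i\in S}K_i$. If $a\in M$ has a positive component in $S$, then $(a,d)$ is unbounded above on $D(S,u)$. Otherwise $a\le0$ by (11), and $(a,d)\ge0$ for the $d\in D(S,u)$ that vanishes on $S$.

The minimax equality holds for a bilinear function on two nonempty closed convex sets, one of which is bounded [15, Corollary 37.3.2]. Therefore

$$\sup_{d\in D(S,u)}\ \inf_{a\in M}(a,d)=\inf_{a\in M}\ \sup_{d\in D(S,u)}(a,d)\ge0.$$

Choose $d^S\in D(S,u)$ with $(a,d^S)\ge-\eta$ for all $a\in M$. For $i\in S$ this gives

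$$\operatorname{dist}(d^S,C_i)=\max\{-(a,d^S):a\in K_i,\ \|a\|_2\le1\}\le\eta.$$

Put $d^\emptyset=-u$ and $\Phi(s)=u+\sum_Sm_S(s)d^S$. Then $\Phi\ge0$, and $\varphi_i(s)=0$ if $s_i=0$. If $s_i=1$, then $\varphi_i(s)\ge u_i>0$, and by convexity $\Phi(s)-u$ is within distance $\eta$ of $C_i$. Thus $\Phi(s)-y\in C_i$ for some feasible $y$, and $f_i(\Phi(s))\ge f_i(y)\ge0$.

Lemma 3.3 now applies for every $\varepsilon$, with one box containing the range of $\Phi$. Lemma 3.2 gives a solution.

(c) Each $K_i$ has finitely many generators. Fix $S$ and $k\notin S$, and consider the finite system

$$d\in D(S,e^k),\qquad (g,d)\ge0\ \text{ for every generator }g\text{ of every }K_i,\ i\in S.$$

If it were inconsistent, Farkas' lemma would give a nonnegative combination $a$ of these generators with $a_j\le0$ for $j\in S$ and $a_k>0$. This contradicts (11). So the system has a solution $d$, and $\delta_{S,k}(A)\le\|d\|$ for all $A\in\mathcal K$. The result follows from (5). ∎

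Polyhedrality cannot be omitted from (c). It is enough to measure diagonal dominance in a different norm.

**Theorem 4.4.** *Let $n\ge3$, $1<p<\infty$, $1/p+1/q=1$ and $\sigma>0$. Let $\mathcal K$ be the row class defined by*

$$a_{ii}\ge\sigma\Bigl(\sum_{j\ne i}|a_{ij}|^p\Bigr)^{1/p},\qquad i=1,\dots,n,$$

*and put $\sigma_0=(n-2)^{1/q}$. Then $\mathcal K$ consists of $Q_0$-matrices if and only if $\sigma\ge\sigma_0$. Feasibility implies solvability for all $\mathcal K$-functions if and only if $\sigma>\sigma_0$.*

**Proof.** By Hölder's inequality and its case of equality,

$$C_i=\Bigl\{h:\ \sigma h_i\ge\Bigl(\sum_{j\ne i}|h_j|^q\Bigr)^{1/q}\Bigr\}.$$

Suppose first that $\sigma>\sigma_0$, and let $t=(\sigma^q-n+2)^{-1/q}$. If $k\notin S$, then $|S|\le n-1$, so $te_S-e^k\in C_i$ for all $i\in S$. By (5), $\gamma(\mathcal K)<\infty$, and Theorem 4.3(a) gives both the linear and the nonlinear assertion.

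Suppose next that $\sigma<\sigma_0$. Let the last row of $A$ be zero. For $i<n$, put $a_{ii}=n-2$, $a_{in}=\eta$, and $a_{ij}=-1$ otherwise. This matrix belongs to $\mathcal K$ for small $\eta>0$, and it violates (6) with $\lambda=e-e^n$. By Theorem 2.3(b), some $\Lambda A\in\mathcal K$ is not a $Q_0$-matrix. Both assertions therefore fail.

Finally, let $\sigma=\sigma_0$. We verify (6) for $A\in\mathcal K$. Let $\lambda$ satisfy its hypothesis and have support $S$; we may assume that $1\le|S|\le n-1$. For $i\in S$, Hölder's inequality gives

$$\sum_{j\in S}a_{ij}\ \ge\ a_{ii}-\sigma_0\Bigl(\sum_{j\in S,\ j\ne i}|a_{ij}|^p\Bigr)^{1/p}\ \ge\ 0.$$

The last inequality is strict unless $a_{ij}=0$ for all $j\notin S$. On the other hand,

$$\sum_{i\in S}\lambda_i\sum_{j\in S}a_{ij}=\sum_{j\in S}(A^T\lambda)_j\le0.$$

Thus $a_{ij}=0$ for $i\in S$ and $j\notin S$, and so $A^T\lambda\le0$. By Theorem 2.3, $A$ is a $Q_0$-matrix.

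For the nonlinear counterexample, put $f_n(x)=1$ and

$$f_i(x)=\sigma_0x_i-\Bigl(|x_n-1|^q+\sum_{j<n,\ j\ne i}x_j^q\Bigr)^{1/q},\qquad i<n.$$

The triangle inequality shows that $F$ is a $\mathcal K$-function, and $e^n$ is feasible. A solution would have $x_n=0$, and hence

$$(n-2)x_i^q\ge1+\sum_{j<n,\ j\ne i}x_j^q\qquad\text{for all }i<n.$$

Adding these inequalities gives $0\ge n-1$, which is impossible. ∎

For $(n-2)^{1/q}<\sigma<(n-1)^{1/q}$, this class contains matrices that are neither diagonally dominant nor off-diagonally nonpositive, so the resulting feasibility theorem lies outside both theorems of [14]. At $\sigma=\sigma_0$, Theorems 4.3(b) and 4.4 reproduce the behavior of monotone mappings: feasibility suffices for the linear problem and strict feasibility suffices for the nonlinear problem, but some feasible nonlinear problem has no solution.
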